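# The loss from fill-up policies in an inventory problem with fluctuating prices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A material is consumed at a constant rate, bought at fluctuating prices, and kept in a store of finite capacity without holding cost. Each day a fill-up policy either fills the store or buys only what that day requires. We determine how much this restriction can cost. For any exogenous process of linear prices below a list price, every policy can be converted on-line into a fill-up policy that keeps 2/3 of its expected saving. With quantity discounts the fraction is 1/2. As bounds for all capacities, both fractions are best possible, even for independent identically distributed prices. For linear prices in a bounded interval we also find the best such bound on the average price of fill-up policies as a function of the optimal average price. We do this for arbitrary price processes, and again for independent identically distributed prices when the store holds a whole number of days' supply.

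## CONTENTS

1. INTRODUCTION
2. DERIVATION OF FUNDAMENTAL INEQUALITY
3. INFINITE TIME HORIZON PROCESSES
4. EXAMPLES

REFERENCES

## 1. INTRODUCTION

This paper concerns the inventory problem in section 4.3 of Ikuta [4]. A material is consumed at $w$ units a day, shortage is forbidden, and the store holds $N\ge w$ units. Each morning the buyer sees the day's price schedule and places an order, which arrives at once. With $i$ units in stock he may order any amount from $(w-i)^+$ to $N-i$. We call a policy a *fill-up policy* if it uses only these two extreme orders, and we ask how much the best such policy can lose.

The question comes from [4]. Extending Morris [9], Ikuta shows that under a quantity discount a fixed requirement should be bought in a single lot. He also concludes that the two extreme orders suffice in the inventory problem with a quantity discount. This second conclusion is incorrect. The induction treats the order 0 as available even when $i<w$, and section 4.1 gives a counterexample. We prove what can be guaranteed in its place. Quantity discounts turn out to weaken the guarantee, from 2/3 of the attainable saving to 1/2.

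Optimal purchasing at random prices has been studied by Kingsman [7], Kalymon [5] and Golabi [3], and refuelling at known prices by Khuller, Malekian and Mestre [6]. Zhen, Wang and Zhuge [11] compare optimal refuelling with simple rules numerically. Yang et al. [10] and Chi and Perez-Salazar [2] bound, in related models, the loss from not knowing future prices. Here the two buyers have the same information and differ in the orders open to them. We know of no earlier worst-case bound for this comparison. Our construction borrows two ideas: systematic sampling from Madow [8], and from Alaei [1] the device of carrying out a fixed multiple of a given plan by using the most favourable states first.

From now on the capacity is the unit of quantity, and the time needed to consume it is the unit of time. Day $j=0,1,\dots$ begins at time $t_j=jd$, where $d=w/N$. The store is full at time 0. Orders may be real numbers or may be restricted to multiples of $1/N$; the results hold in both cases.

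**DEFINITION 1** An order $r$ on day $j$ costs $h_j(r)$, where $0\le h_j(r)\le r$. Thus the list price is 1, and the *saving* is

$$(1.1)\qquad \phi_j(r)=r-h_j(r).$$

Prices are *linear* if $h_j(r)=\theta_jr$. They have a *quantity discount* if $h_j(r)/r$ is nonincreasing in $r$, which includes all concave schedules. The $h_j$ may follow any stochastic process that the buyer does not influence, and policies may be randomized. The *average price* of a policy with orders $r_j$ is

$$(1.2)\qquad \limsup_{n\to\infty}\ t_n^{-1}E\sum_{j<n}h_j(r_j).$$

Its infimum over all policies is denoted by $c^*$, and its infimum over fill-up policies by $c^f$.

Under a fill-up policy, let $a\le t$ be the time of the last fill, counting time 0 as a fill. The buyer's *reserve* at time $t$ is $(a+1-t)^+$, and he is *dry* when it is zero.

**LEMMA 1** Let $R(t)$ be the total of the orders placed up to and including time $t$.

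(a) For any policy, $t_{j+1}-1\le R(t_j)\le t_j$. Hence $t-1\le R(t)\le t$, and $R(t_j+z)-R(t_j)\ge z-1$ for $z\ge0$.

(b) Under a fill-up policy the morning stock equals the reserve before ordering. The order on a day without a fill equals the dry time in that day.

(c) An increasing affine change of linear prices changes every average price in the same way.

**PROOF** (a) The stock after the order on day $j$ is $1+R(t_j)-t_j$, and it lies in $[d,1]$. (b) A minimal order covers the part of the day not covered by the reserve, and is used up that day. (c) By (a), total purchases and total consumption differ by at most 1. Q.E.D.

## 2. DERIVATION OF FUNDAMENTAL INEQUALITY

Take any policy, called the *reference policy*, with orders $r_j$ and cumulative orders $R(t)$. We shall imitate it by a fill-up policy that uses one random number. In this section the realized prices and the $r_j$ are held fixed. Probabilities and expectations refer only to that random number.

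**DEFINITION 2** (rotation rule with factor $\gamma>0$) The buyer draws $u$ uniformly from $(0,1]$ and holds the *tickets* $u-1,u,u+1,\dots$. The tickets in $(-1,0]$ are called at time 0, and $P_0=0$. On day $j\ge1$ the tickets in $(P_{j-1},P_j]$ are called, where $0\le P_j-P_{j-1}\le1$. The buyer fills the store if one of his tickets is called, and otherwise places the minimal order.

Let $\tau(p)$ be the time at which ticket $p$ is called. The quantity bought on a ticket $p>0$, and the expected quantity bought by a fill on day $j$, are

$$(2.1)\qquad Y(p)=\min\{1,\tau(p)-\tau(p-1)\},\qquad q_j=\int_{P_{j-1}}^{P_j}Y(p)\,dp.$$

Here $Y>0$, so $q_j$ is continuous and strictly increasing in $P_j$. Choose $P_j$ so that $q_j=\gamma r_j$. If even $P_j=P_{j-1}+1$ gives $q_j<\gamma r_j$, take that value and call day $j$ a *reset*.

Denote the orders of this rule by $\tilde r_j$.

**THEOREM 1**

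(a) If prices are linear and $\gamma=2/3$, then $E\phi_j(\tilde r_j)\ge\frac23\phi_j(r_j)$ for every $j$.

(b) If prices have a quantity discount and $\gamma=1/2$, then $E\phi_j(\tilde r_j)\ge\frac12\phi_j(r_j)$ for every $j$.

(c) If prices are linear, $0<\sigma\le1$ and $\gamma=2/(\sigma(2+\sigma))$, then for every $n$

$$(2.2)\qquad E\sum_{j<n}\theta_j\tilde r_j\ \le\ \gamma\sum_{j<n}\theta_jr_j+\frac{\sigma}{2+\sigma}\,t_n .$$

**REMARK 1** On day $j$ the rule needs only $u$ and $r_1,\dots,r_j$. It therefore uses no information about prices beyond what the reference policy uses.

**REMARK 2** Parts (a) and (b) hold day by day. They therefore apply to any horizon and any discount factor.

**REMARK 3** The proof does not use the equal spacing of the $t_j$. The theorem also holds for exogenous daily demands $t_{j+1}-t_j\in(0,1]$ that are announced each morning.

To prove the theorem, put $P(t)=P_j$ for $t_j\le t<t_{j+1}$, and define

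- $Q(t)=\int_0^{P(t)}Y(p)\,dp$, the expected quantity bought by fills in $(0,t]$;
- $S(t)$, the expected reserve at time $t$;
- $G(t)$, the probability of not being dry at time $t$;
- $K(t)=\int_0^tG(z)\,dz$, the expected amount of reserve consumed by time $t$.

The function $G$ is a right-continuous step function. We have $G(t)=1$ for $t<1$, and

$$(2.3)\qquad G(t)=\min\{1,P(t)-P(t-1)\}\qquad(t\ge1),$$

$$(2.4)\qquad K(t)+S(t)=1+Q(t).$$

For $0<\sigma\le1$ put

$$(2.5)\qquad \gamma=\frac2{\sigma(2+\sigma)},\qquad \kappa=\gamma\sigma,\qquad \delta=\gamma-\kappa\ge0.$$

Direct calculation gives

$$(2.6)\qquad 1-\kappa=\frac{\gamma\sigma^2}2=\frac\sigma{2+\sigma},\qquad \frac{3\gamma}2-1=\frac{\delta(3+\sigma)}2 .$$

**LEMMA 2** (fundamental inequality) With the constants (2.5), suppose that $Q(z)\ge\gamma(z-1)$ for $0\le z<H$. Then $K(t)\ge\kappa t$ for $0\le t\le H$.

**PROOF** Suppose not. The function $\kappa z-K(z)$ is continuous, piecewise linear, and nonpositive on $[0,1]$. Take $t$ slightly to the right of the point where it first becomes positive, and let $\varepsilon=\kappa t-K(t)>0$. Then $1<t<H$ and

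$$(2.7)\qquad G(t)<\kappa,\qquad K(z)\ge\kappa z-\varepsilon,\qquad \int_z^tG\le\kappa(t-z)\qquad(0\le z\le t).$$

Let $J=(P(t-1),P(t)]$, an interval of length $G(t)<1$. For $p\in J$ we have $p-1<P(t-1)$, and so $\tau(p-1)\le t-1$. The holder of $p$ has reserve $x(p)=\tau(p)+1-t$ at time $t$. Thus

$$(2.8)\qquad S(t)=\int_Jx(p)\,dp,\qquad 0<x(p)\le Y(p)\le1\quad(p\in J).$$

*Case of $\gamma\le1$.* For $p\in J$ put $e(p)=\max\{\tau(p),\tau(p-1)+1\}$, which lies in $(t-1,t]$. Then $Y-x=t-e\ge Y\cdot(t-e)$. By (2.4) and (2.8),

$$(2.9)\qquad K(t)\ge1+Q(t-1)+\int_JY\cdot(t-e)\,dp=1+\int_{t-1}^t\tilde Q(z)\,dz,$$

where $\tilde Q(z)=Q(t-1)+\int_{J\cap\{e\le z\}}Y\,dp$.

Let $\max\{1,t-1\}\le z\le t$ and $p_z=\min\{P(z),P(z-1)+1\}$. Every ticket in $(0,p_z]$ either is at most $P(t-1)$ or belongs to $J\cap\{e\le z\}$. Hence $\tilde Q(z)\ge\int_0^{p_z}Y$.

If $G(z)<1$, this integral is $Q(z)\ge\gamma(z-1)$. If $G(z)=1$, it counts each buyer's fills up to and including his first fill after time $z-1$. Those fills replace all the reserve he has consumed, so the integral is at least $K(z-1)$.

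Now $K(z-1)=z-1\ge\gamma(z-1)$ for $1\le z\le2$, and $K(z-1)\ge\kappa(z-1)-\varepsilon$ for $z>2$. Therefore on all of $[t-1,t]$

$$(2.10)\qquad \tilde Q(z)\ge\gamma(z-1)^+-G(z)f(z),\qquad f(z)=(\delta(z-1)+\varepsilon)\,I(z>2),$$

where $I$ is the indicator. Since $f$ is nonnegative and nondecreasing, the last inequality of (2.7) gives $\int_{t-1}^tGf\le\kappa\int_{t-1}^tf$.

If $t\le2$, then (2.9), (2.10) and (2.6) yield

$$-\varepsilon\ \ge\ 1+\frac{\gamma(t-1)^2}2-\kappa t=\frac\gamma2(t-1-\sigma)^2\ge0,$$

which is impossible. If $t>2$, they yield $-\varepsilon\ge\delta D(t)-\kappa\varepsilon$, where

$$D(t)=t-\frac{3+\sigma}2-\kappa\int_{\max\{1,t-2\}}^{t-1}z\,dz .$$

We have $D(2)=(1-\sigma)/2\ge0$. For $t\ge3$,

$$D(t)=(1-\kappa)\Big(t-\frac32\Big)-\frac\sigma2\ \ge\ \frac{3\sigma}{2(2+\sigma)}-\frac\sigma2\ge0.$$

Since $D$ is concave on $[2,3]$, it is nonnegative there too. Hence $\varepsilon\le\kappa\varepsilon$, which is again impossible.

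*Case of $\gamma>1$.* Here $\sigma<\sqrt3-1<3/4$. Let $a\ge1$ be the first time at which $G<1$. Then $K(a)=a$ and $a<t$. Put

$$s=t-a,\qquad L=K(t)-K(a),\qquad W(v)=S(a)+Q(a+v)-Q(a).$$

By (2.4), $W(v)=Q(a+v)-(a-1)$. As $\gamma>1$, we obtain

$$(2.11)\qquad W(v)\ge\gamma v\quad(0\le v\le s),\qquad L=W(s)-S(t).$$

On the other hand, $K(t)<\kappa t$ and $a\ge1$ give

$$(2.12)\qquad L<\kappa s-(1-\kappa)=\gamma\Big(\sigma s-\frac{\sigma^2}2\Big)\le\frac{\gamma s^2}2 .$$

We contradict (2.12) in three steps.

*Step 1: $s\le1$.* Suppose $s>1$. Put $b=e^{-\sigma}$ and $X=W(s)-\gamma s\ge0$. By (2.11), for $0\le y\le1$,

$$\int_{J\cap\{x>y\}}Y\,dp=W(s)-W(s-1+y)\le X+\gamma(1-y).$$

By (2.8), on $J$ we have

$$x\le b+Y\cdot(1-b/x)^+=b+Y\int_b^1I(x>y)\,b\,y^{-2}dy.$$

Integration over $J$ gives

$$S(t)\le b\kappa+X+\gamma(1-b+b\log b)=X+\gamma(1-b).$$

Thus $L\ge\gamma(s-1+b)$. But $s-1\ge\sigma(s-1)$, and $b>e^{-3/4}>15/32>\sigma-\sigma^2/2$. This contradicts the first inequality of (2.12).

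*Step 2: $s\le2\sigma$.* For $\sigma\ge1/2$ this follows from step 1. Let $\sigma<1/2$. Since $S(t)\le G(t)<\kappa$, (2.11) gives $L>\gamma(s-\sigma)$. By (2.12), $s-\sigma<\sigma s\le s/2$, so $s<2\sigma$.

*Step 3: $L\ge\gamma s^2/2$.* Consider the buyer with number $u$. Let $\rho$ be his reserve at time $a$, and $L_u$ the reserve he consumes in $[a,t]$. Let $W_u(v)$ be $\rho$ plus the quantity of his fills in $(a,a+v]$. Then $EL_u=L$ and $EW_u=W$.

Since $s\le1$ and $J$ has length less than 1, he fills at most once in $(a,t]$. There are three possibilities.

| Fill in $(a,t]$ | $L_u$ | $\int_0^sW_u$ |
|---|---|---|
| none | $\min\{\rho,s\}$ | $\rho s$ |
| at $a+v$, with $v\ge\rho$ | $\rho+s-v$ | $\rho s+s-v$ |
| at $a+v$, with $v<\rho$ | $s$ | $s+v(\rho+s-1-v)$ |

In the first two rows $L_u\ge\int_0^sW_u$. Call a buyer in the third row *early*. Let $\rho_0$ be the supremum of $\rho$ over early buyers, or 0 if there are none, and let $A=E(\rho\,I(\text{early}))$. Since $\rho+s-1\le\rho s$, step 2 gives for an early buyer

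$$v(\rho+s-1-v)\le\rho^2s^2/4\le\sigma^2\rho_0\rho.$$

Consequently

$$(2.13)\qquad L\ge\int_0^sW(v)\,dv-\sigma^2\rho_0A.$$

The previous ticket of an early buyer is at most $P(t)-1$. It was called by time $t-1$, so $\rho_0\le s$. A buyer who is dry at time $t$ has his last called ticket in $(P(t)-1,P(t-1)]$. That ticket was called by time $t-1\le a$, and no sooner than the previous ticket of any early buyer. His reserve at time $a$ is therefore at least $\rho_0$.

These dry buyers are not early, and they have probability greater than $1-\kappa$. Hence the number $B=A+(1-\kappa)\rho_0$ satisfies $B\le W(0)$ and $B\le\rho_0\le\gamma s$. Also $B^2\ge4(1-\kappa)\rho_0A=2\gamma\sigma^2\rho_0A$. Since $W$ is nondecreasing,

$$\int_0^sW\ \ge\int_0^s\max\{B,\gamma v\}\,dv=\frac{\gamma s^2}2+\frac{B^2}{2\gamma}\ \ge\ \frac{\gamma s^2}2+\sigma^2\rho_0A.$$

With (2.13) this proves step 3, which contradicts (2.12). Q.E.D.

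Under a quantity discount the size of each lot matters as well as the expected quantity. The next lemma controls it.

**LEMMA 3** If $\gamma=1/2$, no reset occurs, and every ticket called on a day $j\ge1$ has $Y(p)\ge r_j$.

**PROOF** We prove this by induction over the days, together with

$$(2.14)\qquad P(t)\le P(R(t))+\tfrac12 .$$

Inequality (2.14) is clear for $t<t_1$. Suppose that everything holds before time $t_j$.

A ticket $p\in(P_{j-1},P_{j-1}+\frac12]$ has $\tau(p-1)\le R(t_{j-1})$ by (2.14). If it is called on day $j$, lemma 1(a) gives $Y(p)\ge t_j-R(t_{j-1})\ge r_j$. These tickets therefore suffice to reach $q_j=r_j/2$. So day $j$ is not a reset, and no other ticket is called on it.

It remains to prove (2.14) at $t_j$, since both sides are constant on $[t_j,t_{j+1})$. Let $a=R(t_j)$. If $a=t_j$ there is nothing to prove, so let $a<t_j$. By (2.14) at time $a$, each called ticket in $(P(a),P(a)+\frac12]$ has $Y(p)\ge a-R(a)$. If $P(t_j)>P(a)+\frac12$, it follows that

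$$Q(t_j)-Q(a)>\tfrac12(a-R(a))=\tfrac12(R(t_j)-R(a)).$$

This is impossible, because $Q=R/2$ up to time $t_j$. Q.E.D.

**PROOF of THEOREM 1** (a) Take $\sigma=1$, so that $\gamma=\kappa=2/3$. Suppose that a first reset occurs at time $H$. For $z<H$ we have $Q(z)=\frac23R(z)\ge\frac23(z-1)$, so lemma 2 applies. Every buyer fills at time $H$, so $S(H)=1$. By (2.4),

$$Q(H)=K(H)\ge\tfrac23H\ge\tfrac23R(H).$$

A first reset means $Q(H)<\frac23R(H)$, a contradiction. Hence $q_j=\frac23r_j$ for all $j$. Minimal orders have nonnegative savings, and (a) follows.

(b) We may assume $r_j>0$. The function $\phi_j(r)/r$ is nondecreasing. By lemma 3,

$$E\phi_j(\tilde r_j)\ge\int_{P_{j-1}}^{P_j}\phi_j(Y(p))\,dp\ge\frac{\phi_j(r_j)}{r_j}\,q_j=\frac12\phi_j(r_j).$$

(c) At a reset every buyer fills. After a shift of time and of ticket numbers, the rule is then in its initial position. By lemma 1(a), the hypothesis of lemma 2 holds from time 0, and from each reset, until the next reset. Summing over these stretches shows that the expected dry time in $[0,t_n]$ is at most $(1-\kappa)t_n$.

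By lemma 1(b) and $\theta_j\le1$, this bounds the expected cost of minimal orders. The expected cost of fills is $\sum\theta_jq_j\le\gamma\sum\theta_jr_j$. Q.E.D.

## 3. INFINITE TIME HORIZON PROCESSES

In this section *sharp* means best possible among bounds that do not depend on $N/w$. Sharpness is proved in section 4. We do not determine the best constants for a fixed value of $N/w$.

### 3.1 Arbitrary prices

Define the continuous, strictly increasing function

$$(3.1)\qquad \Psi(c)=\begin{cases}\sqrt{c^2+2c}-c,&0\le c\le1/4,\\ (1+2c)/3,&1/4\le c\le1.\end{cases}$$

**COROLLARY 1**

(a) For any process of linear prices in $[0,1]$, we have $c^f\le\Psi(c^*)$. This is sharp at every value of $c^*$, even for deterministic periodic prices. In particular,

$$(3.2)\qquad 1-c^f\ge\tfrac23(1-c^*),\qquad c^f-c^*\le2-\sqrt3 .$$

(b) For any process of prices with a quantity discount, $1-c^f\ge\frac12(1-c^*)$.

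The constant $2/3$ is sharp for independent identically distributed linear prices. The constant $1/2$ is sharp for independent identically distributed concave increasing schedules.

**PROOF** Take expectations over the prices in (2.2), divide by $t_n$, and let $n\to\infty$. Taking the infimum over reference policies gives

$$(3.3)\qquad c^f\le\frac{2c^*+\sigma^2}{\sigma(2+\sigma)}\qquad(0<\sigma\le1).$$

If $0<c^*\le1/4$, choose $\sigma$ with $c^*=\sigma^2/(2+2\sigma)$. The right side is then $\sigma/(1+\sigma)=\Psi(c^*)$. If $c^*\ge1/4$ take $\sigma=1$, and if $c^*=0$ let $\sigma\to0$. The inequalities (3.2) are the cases $\sigma=1$ and $\sigma=\sqrt3-1$. Part (b) follows from theorem 1(b) and lemma 1(a). Q.E.D.

**COROLLARY 2** For any process of linear prices in $[1,M]$, $M>1$, we have the sharp bound

$$(3.4)\qquad \frac{c^f}{c^*}\le1+\frac{M-1}{2+\sqrt{2M+1}} .$$

**PROOF** By lemma 1(c), inequality (3.3) becomes

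$$c^f-1\le\gamma(c^*-1)+(1-\kappa)(M-1).$$

Take $\sigma=2/(1+\sqrt{2M+1})$. Then $1-\kappa=1/(2+\sqrt{2M+1})$ and $\gamma-1=(1-\kappa)(M-1)$, which gives (3.4). The line (3.3) touches the graph of $\Psi$, so sharpness follows from that of corollary 1(a). Q.E.D.

### 3.2 Independent prices

Now let prices be linear, independent, and distributed as a variable $\theta\in[0,1]$, with future prices unknown. Assume that $n=N/w$ is an integer. Put $\psi(b)=E\min\{\theta,b\}$, which is $E\theta$ minus the shortage function $T(b)$ of [4]. It is concave and nondecreasing, with $\psi(0)=0$.

The next lemma is standard. Part (a) is the critical price recursion of Kingsman [7] and Golabi [3].

**LEMMA 4** (a) Let $y_n=1$ and $y_{k-1}=\psi(y_k)$. Then $c^*=y_0$.

(b) Suppose that numbers $c$ and $V_0=0,V_1,\dots,V_{n-1}$ satisfy

$$(3.5)\qquad E\min\{k\theta,V_k\}\le V_{k-1}+c\qquad(1\le k<n),$$

$$(3.6)\qquad E\min\{n\theta,\theta+V_{n-1}\}\le V_{n-1}+c.$$

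Then $c^f\le c$. If all of these are equalities, then $c^f=c$.

**PROOF** (a) Let the stock be used in order of purchase. Apart from the initial stock, each portion consumed on day $j$ is bought at a stopping time among the $n$ days ending with $j$. Its expected price is thus at least the optimal stopping value $y_0$. Buying each day's supply by its own optimal stopping rule is feasible and attains $y_0$.

(b) Measure quantity in days' supply, and give the value $V_k$ to a free space $k$ after ordering. The minima compare the two orders available the next morning. Summing over the days proves both assertions. Q.E.D.

Define the strictly increasing function

$$(3.7)\qquad \Phi(c)=\int_1^2c^z\,dz=\frac{c(1-c)}{\log(1/c)},\qquad \Phi(0)=0,\quad\Phi(1)=1.$$

**THEOREM 2** For independent identically distributed linear prices in $[0,1]$ and integer $N/w$, we have $c^*\ge\Phi(c^f)$. This is sharp at every value of $c^f$.

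**PROOF** If $y_0$ is 0 or 1, the price is constant and the claim is trivial. Otherwise choose $\zeta\in(0,1)$ such that

$$y_0=\frac{\zeta^n(1-\zeta^n)}{n(1-\zeta)},$$

and put $c=\zeta^n$. Since $n(1-\zeta)\le\log(1/c)$, we have $c^*=y_0\ge\Phi(c)$. It remains to show that $c^f\le c$.

Put $b_k=y_0\zeta^{-k}$. Since $b_n\le1=y_n$, there is a first $m\ge1$ with $b_m\le y_m$. Then $\psi(b_m)\le y_{m-1}\le\zeta b_m$. By concavity, $\psi(b)\le\zeta b$ for all $b\ge b_m$. Let $z_k=y_k$ for $k<m$ and $z_k=b_k$ for $k\ge m$. Then $z_k\le b_k$ for all $k$, and $\psi(z_k)\le z_{k-1}$ for $1\le k\le n$.

Let $f_k=n(1-\zeta^k)/(1-\zeta^n)$. By concavity in $k$, we have $f_k\ge k$. Put $V_k=f_kz_k$. For $1\le k\le n$,

$$(3.8)\qquad E\min\{k\theta,V_k\}\le f_k\psi(z_k)\le V_{k-1}+(f_k-f_{k-1})b_{k-1}=V_{k-1}+c.$$

This proves (3.5).

The left side of (3.6) is at most $E\min\{n\theta,B\}$, where $B=1+V_{n-1}$. If $B\le V_n$, use (3.8) with $k=n$. If $B>V_n=nb_n$, then

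$$E\min\{n\theta,B\}\le B-nb_n+n\psi(b_n)\le B-n(1-\zeta)b_n=V_{n-1}+c.$$

So (3.6) holds, and lemma 4(b) applies. Q.E.D.

**REMARK 4** In the setting of theorem 2, the supremum of $c^f-c^*$ is $\max_c(c-\Phi(c))\approx0.140$. For arbitrary linear prices in $[0,1]$ it is $2-\sqrt3\approx0.268$. Independence thus nearly halves the worst difference, although it leaves the ratio 2/3 unchanged.

## 4. EXAMPLES

The first example shows that fill-up policies need not be optimal. The other three prove the assertions of sharpness. In all of them $w=1$.

### 4.1 A store of three units

Let $N=3$, and let the unit prices be independent and uniform on $\{1,3,8\}$. Lemma 4 applies after a change of the money unit. Part (a) gives $y_2=4$, $y_1=8/3$ and $c^*=19/9$. Equality holds in (3.5) and (3.6) for $V_1=11/4$, $V_2=27/4$ and $c=13/6$. Hence $c^f-c^*=1/18>0$.

The gap persists if $r$ units cost $\theta r-\varepsilon r^2$ with small $\varepsilon>0$, which is a strictly concave increasing schedule. It also persists for discount factors $\beta$ near 1, because in a finite decision process $(1-\beta)$ times the optimal discounted cost tends to the optimal average cost. Thus the two extreme orders do not suffice in the quantity-discount case of [4, section 4.3].

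### 4.2 Falling prices

Let $N=n^2$ and $s=k/n$, where $1\le k\le n$. Prices are linear and repeat in cycles of length $1+s$. At the times $v=0,1/n,\dots,s$ of a cycle there is an offer at price $s-v$. On all other days the price is 1.

From the second cycle on, a buyer can order $1/n$ at each offer except the last, and 1 at the last. Therefore

$$(4.1)\qquad c^*\le\frac{s(s+1/n)}{2(1+s)} .$$

Suppose that in one cycle a fill-up policy fills at the offers $v_1<\dots<v_m$. The first of these fills saves at most $1-s+v_1$. The fill at $v_l$, $l\ge2$, buys at most $v_l-v_{l-1}$ and saves no more than that. So the fills together save at most 1. Minimal orders save at most $(n+1)/n^2$ in a cycle. Therefore

$$(4.2)\qquad c^f\ge\frac{s-(n+1)/n^2}{1+s} .$$

Let $n\to\infty$ and $s\to\sigma\in[0,1]$. Together with $c^f\le\Psi(c^*)$, these bounds force

$$(c^*,c^f)\to\Big(\frac{\sigma^2}{2+2\sigma},\ \frac\sigma{1+\sigma}\Big).$$

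These points form the curved part of (3.1). For the straight part, take $s=1$ and replace $\theta_j$ by $1-\alpha(1-\theta_j)$, $0\le\alpha\le1$. Thus the bound $\Psi$ is sharp.

### 4.3 Three-point prices

Fix $\lambda>0$, let $N=n$ be large, and put

$$\zeta=1-\frac\lambda n,\qquad b=\frac{1-\zeta^{n-1}}{(n-1)(1-\zeta)}.$$

Let prices be linear and independent. The price is 0 with probability $1-\zeta$, is $b$ with probability $n^{-1/2}$, and is 1 otherwise.

Put $c=\zeta^{n-1}E\theta$ and $V_k=c(\zeta^{-1}+\dots+\zeta^{-k})$. For $1\le k<n$ we have $V_k/k\le V_{n-1}/(n-1)=bE\theta\le b$. Hence

$$E\min\{k\theta,V_k\}=\zeta V_k=V_{k-1}+c.$$

The left side of (3.6) equals $E\theta+\zeta V_{n-1}=V_{n-1}+c$. So $c^f=c$, which tends to $e^{-\lambda}$.

In the stopping problem of lemma 4(a), accept the price 0 on any day, accept $b$ during the last $\lceil n^{3/4}\rceil$ days, and accept any price on the last day. This gives

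$$\limsup_{n\to\infty}c^*\le e^{-\lambda}\,\frac{1-e^{-\lambda}}\lambda=\Phi(e^{-\lambda}).$$

Thus theorem 2 is sharp.

### 4.4 Rare bargains

Fix $a\ge1$ and put $A=1+1/a$. Let $N=n^3$, so that $d=n^{-3}$. Measure savings in the money unit $\eta=1/(2Aan)$. Each day, independently, there is

- a *common offer*, with saving $r$, with probability $1/n$;
- a *rare offer*, with saving $Anr^a$, with probability $d/n$;
- no offer otherwise.

All the resulting schedules are concave and increasing. They are linear when $a=1$.

*An unrestricted policy.* Fill the store at rare offers. At common offers raise the stock to $n^2$ days' supply if it is lower. On other days place the minimal order.

The list price is paid only after $n^2$ days without an offer, which has probability at most $e^{-n}$. Rare offers supply at most $1/n$ per unit time. Common offers therefore supply, and save, $1-o(1)$ per unit time.

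With probability at least $1-1/n$, a rare offer has no other rare offer in the preceding $N$ days. It then finds a free space of at least $1-1/n$. Rare offers therefore save at least $A(1-1/n)^{a+1}$ per unit time. Hence, as $n\to\infty$,

$$(4.3)\qquad (1-c^*)/\eta\ge1+A-o(1).$$

*Fill-up policies.* Put $V(x)=Ax-x^{a+1}/a$. On $[0,1]$ this function is concave, with $V(0)=0$, $V(x)\ge x$ and $V'(x)=A(1-x^a)\ge0$.

Let $x$ be one minus the reserve just after today's order. Tomorrow's free space is then $x'=\min\{1,x+d\}$. Tomorrow's saving plus the new value of $V$ is at most

- $V(x')$ if there is no offer;
- $V(x')+d$ at a common offer;
- $V(x')+An(x')^a$ at a rare offer.

Its expectation therefore exceeds $V(x)$ by at most

$$dA(1-x^a)+d/n+dA(x')^a\le d\,(A+Aad+1/n).$$

Summing over the days gives

$$(4.4)\qquad (1-c^f)/\eta\le A+o(1).$$

By (4.3) and (4.4),

$$(4.5)\qquad \limsup_{n\to\infty}\frac{1-c^f}{1-c^*}\le\frac{a+1}{2a+1}.$$

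Taking $a=1$ shows that 2/3 is sharp for linear prices. Letting $a\to\infty$ shows that 1/2 is sharp under a quantity discount. Both examples have independent identically distributed schedules, as in [4].
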